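# Two Refinements as One Step: A Short Proof of Backward Stability for SIRR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched Iterative and Recursive Refinement (SIRR) is a fast randomized least-squares solver due to Xu and Lu. We give a short, self-contained proof of their forward and backward stability theorem. The inner recursion and the outer iteration are the same refinement step for the equation $A^\top Ax=A^\top b+g$, so one rounding error estimate controls both. An explicit perturbation of rank at most two then bounds the backward error, and improves their $n^2u$ to $n^{3/2}u$. Like the original argument, ours uses a non-pathological rounding condition, in a weaker form. A $5\times2$ example in IEEE arithmetic shows that the theorem is false without such a condition, and one extra inner solve makes the condition unnecessary.

## 1. Introduction

Random sketching gives some of the fastest known methods for the overdetermined least-squares problem

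$$x^*=\arg\min_{y\in\mathbb R^n}\|b-Ay\|\qquad(A\in\mathbb R^{m\times n},\ b\in\mathbb R^m).\tag{1}$$

Sketch-and-precondition [1, 14] and iterative Hessian sketching [12] both factor a small matrix $SA$ and use the factor to drive an iteration. Up to logarithms they take $O(mn+n^3)$ operations, against $O(mn^2)$ for Householder QR. In floating point arithmetic, however, their standard versions do not reach the backward error of QR [4, 11].

Two remedies appeared in 2024. Epperly, Meier and Nakatsukasa [6] introduced FOSSILS and SPIR. Xu and Lu [18] introduced SIRR, which places a recursive refinement inside an iterative one. Their main result [18, Theorems 5–7 and Remark 4] is that SIRR is fast, strongly forward stable and backward stable. The last claim uses what they call the non-pathological rounding error assumption, a lower bound on the norm of the computed solution. Their proof follows ten error sequences through four coupled systems of recurrences and then invokes the Karlson–Waldén estimate. This paper asks:

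> *How much of that analysis does the stability of SIRR require?*

We show that one estimate for one step, and two scalar recurrences, are enough.

**Notation.** The matrix $A$ has full column rank and condition number $\kappa$, and $b\ne0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $u$ for the unit roundoff, and

$$H=A^\top A,\quad r^*=b-Ax^*,\quad \|y\|_A=\|Ay\|,\quad \varepsilon=\frac{\sqrt n\,mu}{1-mu},\quad \theta=\kappa\varepsilon .$$

Under the convention $m\asymp n$ of [18], which we do not need, $\varepsilon\asymp n^{3/2}u$. All our estimates are invariant under scaling, so we take $\|A\|=1$. Then

$$\|y\|_A\le\|y\|\le\kappa\|y\|_A,\qquad \|h\|\le\|H^{-1}h\|_A\le\kappa\|h\|,\qquad\|A^\dagger f\|_A\le\|f\|.\tag{2}$$

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $m,n,\kappa,u$. They may depend on the constants in the hypotheses, and on lower bounds for $1-c$ and $1-\eta$, where $c$ and $\eta$ are defined below.

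### 1.1 Contribution

We analyze a single refinement step for $Hx=A^\top b+g$ (Lemma 2). With $b=0$, the estimate shows that the recursion squares the error of the inner solver (Theorem 3). With $g=0$, it gives forward stability (Theorem 4). Applied once more to the last iterate, it gives backward stability (Theorem 5).

These proofs use only (2) and the textbook error bounds for sums and matrix–vector products. They also gain a factor $\sqrt n$ and remove the hypothesis $\varepsilon\|x^*\|\le\|r^*\|$ of [18]. Section 5, which the main proof does not use, settles the role of the non-pathological assumption.

## 2. Preliminaries

**Sketching.** Suppose $S$ preserves norms on $\operatorname{range}[A\ b]$ up to factors $1\pm\eta_0$. For fixed $\eta_0$, a sparse random embedding with $O(n\log n)$ rows and $O(\log n)$ nonzeros per column does so with high probability [3].

Forming $SA$ and applying Householder QR gives the exact triangular factor $R$ of a matrix $SA+\Delta$ with $\|\Delta\|\le\varepsilon_S$. Here $\varepsilon_S$ is $u$ times a low-degree polynomial in the dimensions [9, §3.5 and Theorem 19.4]. By (2), with $\eta=\eta_0+\kappa\varepsilon_S$,

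$$(1-\eta)\|y\|_A\le\|Ry\|\le(1+\eta)\|y\|_A.\tag{3}$$

Whenever we use $R$, we assume $\eta<1$.

Likewise, the computed sketch-and-solve point $x_0$ is the exact least-squares solution for data $SA+\Delta'$ and $Sb+f$, with $\|\Delta'\|\le\varepsilon_S$ and $\|f\|\le\varepsilon_S\|b\|$ [9, Theorem 20.3]. Hence $(1-\eta)\|x_0\|_A\le\|Sb+f\|\lesssim\|b\|$.

**Backward stability.**

**Definition (Backward error).** $\mathrm{BE}(x)$ is the least $t$ such that $x$ minimizes $\|b+\Delta b-(A+\Delta A)y\|$ over $y$ for some $\|\Delta A\|\le t\|A\|$ and $\|\Delta b\|\le t\|b\|$. We call $x$ backward stable if $\mathrm{BE}(x)\lesssim\varepsilon$.

**Lemma 1.** *Let $z=x^*+H^{-1}h$ with $\|h\|\le\beta\|r^*\|$. Then every $x\in\mathbb R^n$ satisfies*

$$\mathrm{BE}(x)\le\beta+\frac{\|x-z\|_A}{\|b\|+\|x\|}.$$

Splitting off an error of the form $H^{-1}h$ is the idea of [6, Corollary 2.9], adopted in [18, Lemma 2]. Our proof composes the rank-one perturbations of Rigal and Gaches [13] and Stewart [16]. Perturbations of this shape are classical; see [17], [8, equation (2)], and the Kiełbasiński–Schwetlick lemma in [9, Chapter 20].

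**Rounding errors.** We write $\mathrm{fl}(\cdot)$ for computed values and exclude underflow and overflow.

**Fact** ([9, §§2.2, 3.5 and Theorem 8.5]).

- A computed sum, difference or scalar multiple of vectors has relative error at most $u\le\varepsilon$.
- $\mathrm{fl}(Ay)=(A+E)y$ and $\mathrm{fl}(A^\top r)=(A+E')^\top r$, with $\|E\|,\|E'\|\le\varepsilon\|A\|$.
- A triangular solve with $R$ or $R^\top$ is exact after $R$ is perturbed by at most $\varepsilon\|R\|$.

## 3. Iterative and Recursive Refinement as One Step

Consider the extended normal equations, studied for their own sake in [2]:

$$H\bar x=A^\top b+g.\tag{4}$$

Let $F$ be a routine that approximates $H^{-1}$, and let $F_0$ be a basic such routine, called the meta-algorithm in [18].

> **Algorithm 1.** All operations are in floating point arithmetic.
>
> **One step**, $\mathrm{Step}_F(x;b,g)$: set $\hat r\leftarrow b-Ax$ and $p\leftarrow F(g+A^\top\hat r)$, and return $x+p$.
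>
> **Recursive refinement (SRR):** $F_{k+1}(g)=\mathrm{Step}_{F_k}(F_k(g);0,g)$.
>
> **SIRR of depth $T$:** $x_{i+1}=\mathrm{Step}_{F_T}(x_i;b,0)$.

Adding zero and changing signs are exact, so these are the floating point operations of SRR and SIRR in [18].

**Definition (Accuracy).** A routine $F$, not necessarily linear, is *$\delta$-accurate* if its computed output satisfies $\|F(g)-H^{-1}g\|_A\le\delta\|H^{-1}g\|_A$ for every floating point vector $g$.

**Lemma 2 (One step).** *Let $F$ be $\delta$-accurate and let $\delta+63\theta\le q\le1$. For arbitrary $b$ and $g$, let $\bar x$ solve (4). Put $\bar r=b-A\bar x$, $e=\|x-\bar x\|_A$ and $x^+=\mathrm{Step}_F(x;b,g)$. Then there is an $h$ with $\|h\|\le\varepsilon\|\bar r\|$ such that*

$$\|x^+-\bar x-H^{-1}h\|_A\le q\,(e+\theta\|\bar r\|)+63\varepsilon(\|\bar x\|+\|\bar r\|).\tag{5}$$

*In particular,*

$$\|x^+-\bar x\|_A\le q\,e+65\varepsilon(\|\bar x\|+\kappa\|\bar r\|).\tag{6}$$

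In words, the rounding error in the product with $A^\top$ moves the target by $H^{-1}h$, and the step contracts towards the moved target.

Our standing hypothesis is

$$F_0\text{ is }c\text{-accurate},\qquad 0<c<1,\qquad 800\,\theta\le1-\sqrt c.\tag{7}$$

Set $q_k=c^{(2^k+1)/2}+400\theta$. By (7), $1-q_k\ge(1-\sqrt c)/2\ge400\theta$.

**Theorem 3 (Convergence of recursive refinement).** *Under (7), $F_k$ is $(q_k-63\theta)$-accurate for every $k\ge0$. Thus Lemma 2 applies to $F_k$ with $q=q_k$.*

*Remark 1 (The hypothesis).* Condition (7) is the hypothesis of [18] with its suppressed constants made explicit; we have not optimized them. The bound on $\theta$ corresponds to their $\kappa n^{3/2}u<1$. By (2) and (3), the conditions on the meta-algorithm in their Theorems 5 and 7 each give $O(c)$-accuracy. The hidden factor has to be absorbed into $c$, since otherwise the zero map could qualify.

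## 4. Speed and Stability of SIRR

Put $\rho=\max\{\theta,1/\kappa\}$, which corresponds to $n^{3/2}\tilde\kappa^{-1}$ in [18]. We choose the depth $T$, as they do, and the number $N$ of outer steps so that

$$c^{(2^T+1)/2}\lesssim\rho,\qquad q_T^{\,N-1}\le\varepsilon.\tag{8}$$

### 4.1 Operation count

Take the least $T$ with $c^{(2^T+1)/2}\le\rho$, and then the least $N$. Since $q_T\le\min\{401\rho,(1+\sqrt c)/2\}$, we have

$$2^T\lesssim1+\log(1/\rho)\lesssim\log(1/q_T).$$

Also $N\le2+\log(1/\varepsilon)/\log(1/q_T)$ and $q_T\ge\varepsilon$, so $N2^T\lesssim\log(1/\varepsilon)$.

SIRR makes $N2^T$ calls to Step and to $F_0$. For the meta-algorithms of Lemma 6, each call costs $O(mn)$. Including the sketch and its factorization, the total is $O(mn\log(n/u)+n^3\log n)$.

### 4.2 Stability in floating point arithmetic

#### 4.2.1 Forward stability

**Theorem 4.** *Assume (7) and $\|x_0\|_A\lesssim\|b\|$. For every depth $T\ge0$ and every $i$ with $q_T^{\,i}\le\varepsilon$,*

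$$\|A(x_i-x^*)\|\lesssim\varepsilon(\|x^*\|+\kappa\|r^*\|),\qquad\|x_i-x^*\|\lesssim\varepsilon(\kappa\|x^*\|+\kappa^2\|r^*\|).\tag{9}$$

Both $x_0=0$ and the sketch-and-solve point are admissible. The case $T=0$ includes iterative sketching, whose forward stability is due to Epperly [4].

#### 4.2.2 Backward stability

Write $\Lambda=\kappa^2\varepsilon\|r^*\|$.

**Theorem 5.** *Assume (7), (8) and $\|x_0\|_A\lesssim\|b\|$. Then*

$$x_N=x^*+H^{-1}h+w,\qquad\|h\|\le\varepsilon\|r^*\|,\qquad\|w\|_A\lesssim\varepsilon(\|x^*\|+\|r^*\|+\Lambda),\tag{10}$$

*and*

$$\mathrm{BE}(x_N)\lesssim\varepsilon\Big(1+\frac{\Lambda}{\|b\|+\|x_N\|}\Big).\tag{11}$$

*In particular, $x_N$ is backward stable under the non-pathological rounding condition*

$$\Lambda\lesssim\|b\|+\|x_N\|.\tag{12}$$

*Remark 2 (Relation to the original statement).* Formula (10) gives the accuracy asserted in [18, Theorem 6], after finitely many steps. Xu and Lu deduce a backward error of $O(n^2u)$ by assuming $\|x^*\|+\Lambda\lesssim\|x_N\|$ [18, Remark 4], which implies (12). Condition (12) holds automatically when $\kappa^2\varepsilon\|r^*\|\lesssim\|b\|$.

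*Remark 3 (Other inner solvers).* Theorem 6 of [18] allows any correction of the form $p=A^\dagger\hat r+H^{-1}h'+w'$ with

$$\|h'\|\lesssim\varepsilon\|\hat r\|,\qquad\|w'\|_A\le c\,(\|A^\dagger\hat r\|_A+\theta\|\hat r\|),\qquad c\lesssim\rho,\quad c<1.$$

Theorems 4 and 5 hold for such corrections too, with $T=0$ and with $\varepsilon$ enlarged by a constant factor. The limiting accuracy of SRR alone [18, Theorem 7] also follows from (5). Appendix B.1 checks both claims.

It remains to supply a meta-algorithm.

**Lemma 6.** *Assume (3), with $\theta$ sufficiently small in terms of $\eta$.*

*(a) For $0<\omega\le1$, the routine $F_0(g)=\mathrm{fl}(\omega R^{-1}R^{-\top}g)$ is $(c_\omega+O(\theta))$-accurate, where $c_\omega=\max_\pm|1-\omega(1\pm\eta)^{-2}|$.*

*(b) Let the columns of $Y$ be $y_0=\mathrm{fl}(R^{-1}R^{-\top}g)$ and a fixed number of refinement iterates or corrections formed with this routine. Solve $(AY)^\top(AY)a=Y^\top g$ by a backward stable method, and return $F_0(g)=\mathrm{fl}(Ya)$. If the computed coefficients satisfy $\|a\|\lesssim1$, then $F_0$ is $\big(\tfrac{2\eta}{1+\eta^2}+O(\sqrt\theta)\big)$-accurate.*

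The undamped choice has $c_1<1$ for $\eta<1-1/\sqrt2$. The standard damping $\omega=(1-\eta^2)^2/(1+\eta^2)$ gives $c_\omega=2\eta/(1+\eta^2)<1$ for every $\eta<1$.

Part (b) is the Krylov meta-algorithm as given in the pseudocode [18, Algorithm 5], written in terms of $g$. The proof of [18, Lemma 8] also assumes $\|a\|\lesssim1$. One can enforce this by falling back on (a). That lemma states an error that vanishes with $u$, which a fixed number of Krylov steps cannot achieve in general. Only a contraction is needed.

## 5. The Non-Pathological Rounding Condition

Xu and Lu motivate their assumption by forward stability. But (9) only gives the opposite inequality, $\|x_N\|\lesssim\|x^*\|+\Lambda$. The following example, in which $A$ is not normalized, shows that the assumption can fail and cannot simply be dropped.

**Proposition 7.** *Use binary arithmetic with $u\le2^{-53}$, rounding to nearest with ties to even, and sum inner products in index order. Let $\sigma=2^{17}u$, $\tau=2^{-35}$ and*

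$$A=\begin{bmatrix}0&\sigma\\1&1\\1&1\\1&1\\1&1\end{bmatrix},\qquad b=\begin{bmatrix}u/\sigma\\1+2u\\-1-2u\\4\tau\\0\end{bmatrix},\qquad R=\begin{bmatrix}2&2\\0&\sigma\end{bmatrix}.$$

*Run SIRR of any depth from $x_0=0$ with $F_0(g)=\mathrm{fl}(R^{-1}R^{-\top}g)$. Then $\mathrm{BE}(x_N)\ge2^{-37}$ for every even $N$, however small $u$ is.*

Here $R^\top R=A^\top A$ and $\kappa u\approx2^{-15}$, so (7) holds. The starting point is the exact sketch-and-solve point for any $S$ with $S[A\ b]=\operatorname{diag}(R,\|b\|)$, an embedding of distortion below $10^{-5}$.

By (11), failure requires an unusually short output. It can therefore be prevented by lengthening the output in a direction that $A$ nearly annihilates.

**Proposition 8.** *In the setting of Theorem 5, let $\|v\|\asymp1$ and $\|v\|_A\lesssim1/\kappa$. Compute $\hat r=\mathrm{fl}(b-Ax_N)$, $g=\mathrm{fl}(\varepsilon\|\hat r\|v)$ and $p=F_T(g)$. Let $\tilde x$ be the longer of the two vectors $\mathrm{fl}(x_N\pm p)$. Then $\tilde x$ satisfies (9) and $\mathrm{BE}(\tilde x)\lesssim\varepsilon$, without assuming (12).*

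By (3), one can take for $v$ the last right singular vector of $R$, from an SVD with backward error $O(1/\kappa)$. This costs $O(n^3)$, so the operation count is unchanged.

## 6. Comparison with Earlier Proofs

In [18], the inner and outer loops are each analyzed twice, once for each kind of stability, and a decomposition of the error is carried through every level. Here both loops carry a single number, the error in $\|\cdot\|_A$. The decomposition is needed only at the last step, where (5) produces it from the size of the previous error alone.

The closest other proof is that of [6], for FOSSILS and SPIR; see [5] for square systems. It also obtains backward stability by refining a forward stable point once, and we owe that plan to it. It requires a separate finite precision analysis of the inner heavy ball or Lanczos iteration. It reaches the backward error through a singular vector characterization that rests on the accuracy of the Karlson–Waldén estimate [7]. Our proof needs neither: the inner analysis is a second use of the outer lemma, and the backward perturbation is written down directly.

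Treating the solver as a black-box contraction goes back at least to Jankowski and Woźniakowski [10]. Recursive refinement for square systems was analyzed in [15].

## References

1. H. Avron, P. Maymounkov, S. Toledo. Blendenpik: Supercharging LAPACK's least-squares solver. *SIAM J. Sci. Comput.* 32, 2010.
2. H. Calandra, S. Gratton, E. Riccietti, X. Vasseur. On the iterative solution of systems of the form $A^\top Ax=A^\top b+c$. arXiv:1911.00026.
3. M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*, 2016.
4. E. N. Epperly. Fast and forward stable randomized algorithms for linear least-squares problems. *SIAM J. Matrix Anal. Appl.* 45, 2024.
5. E. N. Epperly, A. Greenbaum, Y. Nakatsukasa. Stable algorithms for general linear systems by preconditioning the normal equations. arXiv:2502.17767.
6. E. N. Epperly, M. Meier, Y. Nakatsukasa. Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers. *Comm. Pure Appl. Math.* 79, 2026. We follow the July 2024 version, arXiv:2406.03468.
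7. S. Gratton, P. Jiránek, D. Titley-Peloquin. On the accuracy of the Karlson–Waldén estimate of the backward error for linear least squares problems. *SIAM J. Matrix Anal. Appl.* 33, 2012.
8. E. Hallman. A variational equation and lower bound for the linear least-squares backward error. arXiv:2605.09211.
9. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
10. M. Jankowski, H. Woźniakowski. Iterative refinement implies numerical stability. *BIT* 17, 1977.
11. M. Meier, Y. Nakatsukasa, A. Townsend, M. Webb. Are sketch-and-precondition least squares solvers numerically stable? *SIAM J. Matrix Anal. Appl.* 45, 2024.
12. M. Pilanci, M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.* 17, 2016.
13. J. L. Rigal, J. Gaches. On the compatibility of a given solution with the data of a linear system. *J. ACM* 14, 1967.
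14. V. Rokhlin, M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *Proc. Natl. Acad. Sci. USA* 105, 2008.
15. A. Smoktunowicz, A. Smoktunowicz. Iterative refinement techniques for solving block linear systems of equations. *Appl. Numer. Math.* 67, 2013.
16. G. W. Stewart. Research, development, and LINPACK. In *Mathematical Software III*. Academic Press, 1977.
17. B. Waldén, R. Karlson, J.-G. Sun. Optimal backward perturbation bounds for the linear least squares problem. *Numer. Linear Algebra Appl.* 2, 1995.
18. R. Xu, Y. Lu. Randomized iterative solver as iterative refinement: A simple fix towards backward stability. arXiv:2410.11115.

## Guide to the Appendix

Appendix A contains the whole proof of the stability theorem. Appendix B treats the particular inner solvers and the two propositions of Section 5.

## A. Proofs of the Main Results

### A.1 Proof of Lemma 1

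Let $r_z=b-Az$, and let $P$ be the orthogonal projector onto its span. Since $A^\top r_z=-h$ and $\|r_z\|\ge\|r^*\|$, we have $\|PA\|\le\beta$. Put

$$f=\frac{A(z-x)}{\|b\|+\|x\|},\qquad\Delta b=-\|b\|f,\qquad E=\frac{fx^\top}{\|x\|},\qquad\tilde A=(I-P)(A+E),$$

with $E=0$ if $x=0$. Then $b+\Delta b-(A+E)x=r_z$, so $b+\Delta b-\tilde Ax$ lies in the range of $P$. Since $\tilde A^\top P=0$, the vector $x$ satisfies the normal equations for $(\tilde A,b+\Delta b)$. Finally, $\|\tilde A-A\|\le\|PA\|+\|E\|\le\beta+\|f\|$ and $\|\Delta b\|=\|f\|\|b\|$. ∎

### A.2 Proof of Lemma 2

We use (2) and $\varepsilon\le\theta\le1$ throughout. Put

$$D=e+\theta\|\bar r\|,\qquad\nu=\theta D+\varepsilon(\|\bar x\|+\|\bar r\|).$$

*The residual.* We have $\varepsilon\|x\|\le\varepsilon\|\bar x\|+\theta e\le\nu$ and $\varepsilon\|b-Ax\|\le\varepsilon(\|\bar r\|+e)\le\nu$. Hence

$$\hat r=b-Ax+f,\qquad\|f\|\le3\nu,\qquad\theta\|\hat r-\bar r\|\le\theta(e+3\nu)\le4\nu.$$

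*The input to $F$.* Write $\mathrm{fl}(A^\top\hat r)=(A+E)^\top\hat r$, and define

$$h=E^\top\bar r,\qquad z=\bar x+H^{-1}h.$$

Then $\|h\|\le\varepsilon\|\bar r\|$ and $\|z-x\|_A\le D$. The exact sum $g'=g+(A+E)^\top\hat r$ satisfies

$$\|H^{-1}g'-(z-x)\|_A=\|A^\dagger f+H^{-1}E^\top(\hat r-\bar r)\|_A\le7\nu.\tag{13}$$

In particular, $\|g'\|\le\|H^{-1}g'\|_A\le D+7\nu$. The rounded sum $\hat g$ therefore satisfies

$$\|H^{-1}\hat g-(z-x)\|_A\le7\nu+\theta(D+7\nu)\le15\nu.\tag{14}$$

*The update.* Since $F$ is $\delta$-accurate, $p=F(\hat g)$ satisfies

$$\|x+p-z\|_A\le15\nu+\delta(D+15\nu)\le\delta D+30\nu.\tag{15}$$

Thus $\|p\|_A\le2D+30\nu$, and rounding $x+p$ adds an error of at most $\varepsilon\|x\|+\theta\|p\|_A\le33\nu$. So $\|x^+-z\|_A\le\delta D+63\nu$, which gives (5). Adding $\|H^{-1}h\|_A\le\theta\|\bar r\|$ gives (6). ∎

### A.3 Proof of Theorem 3

The case $k=0$ follows from (7). Assume the claim for $k$, and apply (6) with $b=0$ and $x=F_k(g)$. Here $\bar x=H^{-1}g$, and

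$$e\le q_k\|\bar x\|_A,\qquad\|\bar r\|=\|\bar x\|_A,\qquad\|\bar x\|\le\kappa\|\bar x\|_A.$$

So $F_{k+1}$ is $(q_k^2+130\theta)$-accurate. With $\lambda=\sqrt c$, convexity of the square and (7) give

$$q_k^2=\big(\lambda\cdot\lambda^{2^k}+400\theta\big)^2\le\lambda\cdot\lambda^{2^{k+1}}+\frac{(400\theta)^2}{1-\lambda}\le q_{k+1}-200\theta.$$

Hence $q_k^2+130\theta\le q_{k+1}-63\theta$. ∎

### A.4 Proof of Theorem 4

Put $q=q_T$ and $e_i=\|x_i-x^*\|_A$. Applying (6) with $g=0$ and summing a geometric series gives

$$e_i\le q^ie_0+\frac{65\varepsilon}{1-q}(\|x^*\|+\kappa\|r^*\|).\tag{16}$$

Since $e_0\lesssim\|b\|\le\|x^*\|+\|r^*\|$ and $1-q\gtrsim1$, this proves the first bound in (9). Multiplying by $\kappa$ proves the second. ∎

### A.5 Proof of Theorem 5

Apply (5) with $g=0$ to the last step, and bound $e_{N-1}$ by (9). For some $h$ with $\|h\|\le\varepsilon\|r^*\|$, this gives

$$\|x_N-x^*-H^{-1}h\|_A\lesssim\varepsilon(\|x^*\|+\|r^*\|+q\kappa\|r^*\|).$$

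By (8), $q\kappa\lesssim\rho\kappa\le1+\kappa^2\varepsilon$, which proves (10).

Next insert (16) into $\|x^*\|\le\|x_N\|+\kappa e_N$. The coefficient of $\|x^*\|$ on the right is $65\theta/(1-q)\le65/400$, so

$$\|x^*\|\lesssim\|b\|+\|x_N\|+\Lambda.\tag{17}$$

Since $\|r^*\|\le\|b\|$, we obtain $\|w\|_A\lesssim\varepsilon(\|b\|+\|x_N\|+\Lambda)$. Lemma 1 now gives (11). ∎

## B. Proofs of the Remaining Results

### B.1 Proof of Remark 3

Enlarge $\varepsilon$ so that $\|h'\|\le\varepsilon\|\hat r\|$, and write $h'=E^\top\hat r$ with $\|E\|\le\varepsilon$. In the notation of A.2 with $g=0$, we have $p=H^{-1}g'+w'$. Also $\|A^\dagger\hat r\|_A\le e+3\nu$ and $\theta\|\hat r\|\le\theta\|\bar r\|+4\nu$, so $\|w'\|_A\le c(D+7\nu)$. With (13), this gives (15) for $\delta=c$. The rest of A.2, A.4 and A.5 is unchanged.

For SRR alone, take $g=\mathrm{fl}(A^\top b)$. Then $\bar x=H^{-1}g=x^*+H^{-1}h_0$ with $\|h_0\|\le\varepsilon\|b\|$. So $\|\bar x\|_A\le2\|b\|$ and $\varepsilon\|\bar x\|\le\varepsilon\|x^*\|+\theta^2\|b\|$. Using (5) in place of (6) in A.3 gives

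$$F_{k+1}(g)=x^*+H^{-1}h+w,\qquad\|h\|\le3\varepsilon\|b\|,\qquad\|w\|_A\lesssim\varepsilon\|x^*\|+q_k^2\|b\|.$$

As $q_k\to400\theta$, these are the limiting bounds of [18, Theorem 7]. ∎

### B.2 Proof of Lemma 6

Let $d=H^{-1}g$, scaled so that $\|d\|_A=1$.

(a) Put $B=AR^{-1}$. By (3), the eigenvalues of $BB^\top$ on $\operatorname{range}A$ lie in $[(1+\eta)^{-2},(1-\eta)^{-2}]$. The two triangular solves return

$$y_0=(R+E_2)^{-1}(R+E_1)^{-\top}g=R^{-1}(I+G)R^{-\top}g,$$

where $\|G\|\lesssim\theta$ because $\|E_jR^{-1}\|\lesssim\theta$. Therefore

$$A(\omega y_0-d)=(\omega BB^\top-I)Ad+\omega BGB^\top Ad$$

has norm at most $c_\omega+O(\theta)$. Rounding $\omega y_0$ adds at most $\varepsilon\|y_0\|\lesssim\theta$.

(b) Estimate (14) does not involve $F$. Applying it with $b=0$, alternately with (a), shows that every column of $Y$ has $\|y_j\|_A\lesssim1$. Thus $\|AY\|\lesssim1$ and $\|Y\|\lesssim\kappa$, while $\|g\|\le1$. It follows that $AY$, its Gram matrix, $Y^\top g$ and $Ya$ are all computed with absolute error $O(\theta)$.

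The convex function $\phi(a)=\|Ya-d\|_A^2$ therefore has gradient $2(Y^\top HYa-Y^\top g)=O(\theta)$ at the computed $a$. Compare with $a'=(\omega,0,\dots,0)^\top$, where $\omega=(1-\eta^2)^2/(1+\eta^2)$:

$$\phi(a)\le\phi(a')+\nabla\phi(a)^\top(a-a')\le\Big(\frac{2\eta}{1+\eta^2}\Big)^2+O(\theta).$$

Taking square roots proves the claim. ∎

### B.3 Proof of Proposition 7

Let $L=2u/\sigma^2$ and $y=(-L,L)^\top$. Since $L$ is a power of two and $\tau=uL/4$, we have $\mathrm{fl}(\tau\pm L)=\pm L$.

At $x=0$ (upper signs) and $x=y$ (lower signs), the residual is computed exactly. It equals $b$ with first entry $\pm u/\sigma$. In its product with the second column of $A$, the first addition is a tie:

$$\mathrm{fl}\big(\pm u+(1+2u)\big)=1+2u\pm2u.$$

All other operations are exact, so $F_T$ receives $g_\pm=(4\tau,4\tau\pm2u)^\top$.

Put $g_0=(4\tau,4\tau)^\top$. We claim that for every $k$,

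$$F_k(0)=0,\qquad F_k(g_0)=(\tau,0)^\top,\qquad F_k(g_\pm)=\pm y.$$

For $k=0$ this is direct substitution, in which the only rounding is $\mathrm{fl}(2\tau\mp2L)=\mp2L$. For the inductive step, the residuals $g-A^\top(AF_k(g))$ in the three cases are computed exactly as $0$, $0$ and $g_0$. The claim follows because $\mathrm{fl}(\pm y+(\tau,0)^\top)=\pm y$.

The iterates are therefore $0,y,0,y,\dots$. Let $t=\mathrm{BE}(0)$. The equation $(A+\Delta A)^\top(b+\Delta b)=0$ gives

$$4\tau\le\|A^\top b\|\le(2t+t^2)\|A\|\|b\|\le5(2t+t^2),$$

so $t\ge\tau/4=2^{-37}$. ∎

### B.4 Proof of Proposition 8

*The output is long.* We have $\|g\|\asymp\varepsilon\|\hat r\|$ and $\|g\|_A\lesssim\|g\|/\kappa$. For $d=H^{-1}g$, the Cauchy–Schwarz inequality and the accuracy of $F_T$ give

$$\|g\|^2=(Ad)^\top Ag\le\|d\|_A\|g\|_A,\qquad g^\top p=(Ad)^\top Ap\ge(1-q_T)\|d\|_A^2.$$

Hence $\|d\|_A\gtrsim\kappa\|g\|$ and $\|p\|\gtrsim\kappa^2\|g\|$. Also $\|r^*\|\le\|b-Ax_N\|\lesssim\|\hat r\|+\varepsilon\|x_N\|$. With the parallelogram law, these bounds give

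$$\Lambda\lesssim\|p\|+\|x_N\|\lesssim\|\tilde x\|.\tag{18}$$

*The decomposition persists.* By (9), $\|x_N\|\lesssim\|x^*\|+\Lambda$ and $\|\hat r\|\lesssim\|r^*\|+\varepsilon\|x^*\|$. So we can split $g=g_1+g_2$ with $\|g_1\|\lesssim\varepsilon\|r^*\|$ and $\|g_2\|\lesssim\varepsilon^2\|x^*\|$. Then

$$\|p-H^{-1}g_1\|_A\le q_T\kappa\|g\|+\kappa\|g_2\|\lesssim\varepsilon(\|x^*\|+\|r^*\|+\Lambda).$$

The rounding error in $x_N\pm p$ obeys the same bound, because $\|p\|\le2\kappa^2\|g\|\lesssim\|x^*\|+\Lambda$.

Thus $\tilde x$ has the form (10), with $h$ replaced by $h\pm g_1$, a vector of norm $O(\varepsilon\|r^*\|)$. By (2), this implies (9). By (17), (18) and Lemma 1, it also implies $\mathrm{BE}(\tilde x)\lesssim\varepsilon$. ∎
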